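\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\dia}[1]{\langle #1 \rangle}
\renewcommand{\phi}{\varphi}
\newcommand{\Ka}{\hat{K}_a}
\newcommand{\view}{\vartriangleright}
\newcommand{\proj}{{\upharpoonright}}
\newcommand{\emp}{\mathsf{empty}}
\newcommand{\AAstar}{\mathbf{AA}^\ast}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vde}{\vdash_\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short completeness proof for an asynchronous epistemic logic with two or more agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
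Balbiani, van Ditmarsch and Lerouvillois gave an infinitary axiomatisation $\AAstar$ of the formulas of asynchronous announcement logic that hold after every history, for any finite set of at least two agents. Dynamic modalities cannot be eliminated in $\AAstar$, and their completeness proof builds canonical relations for all sequences of sending and receiving events. We give a short proof of their theorem. Under the hypothesis that the history is empty, the system contains $\mathbf{S5}$ and does eliminate dynamic modalities, by one induction on a weight in which receptions count for nothing. Completeness then follows from that of $\mathbf{S5}$ and a single application of the infinitary rule. We count as axioms the two laws of box--diamond duality, which the original proof uses without listing them, and we show that neither can be left out.
\end{abstract}

\section{Introduction}

How can one prove completeness for a dynamic epistemic logic whose dynamic modalities cannot be eliminated? For public announcement logic the question does not arise: since Plaza \cite{Plaza}, one rewrites each formula into an epistemic formula and appeals to the completeness of $\mathbf{S5}$.

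It does arise when the sending of a message is separated from its reception, as in \cite{KMS,AA}. In the logic of asynchronous announcements \cite{AA}, truth depends on a state and on a history of such events. The formulas that always hold at the empty history are axiomatised in \cite{AA} by a reduction system $\mathbf{AA}$. The formulas that hold after every history, the \emph{always-validities}, admit no such system. Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} axiomatise them, for at least two agents, by a system $\AAstar$. It rests on a formula $\emp$ that is true exactly at the empty history, and on a rule that infers $\phi$ from all the formulas $\emp \imp [\alpha]\phi$, where $\alpha$ ranges over sequences of events. They prove completeness by a canonical model construction.

We prove their theorem by a shorter route. To apply the rule, we only need to derive formulas of the form $\emp \imp \chi$, and under the hypothesis $\emp$ the reduction method is available again. The proof has three steps: reasoning under $\emp$ includes $\mathbf{S5}$; it yields six reduction laws; and these laws eliminate all dynamic modalities. The completeness of $\mathbf{S5}$ is the only theorem we import.

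One point about the statement needs care. The language of \cite{BDL} has diamonds as primitives, and the proof there uses the laws $\Diamond\phi \eq \lnot\Box\lnot\phi$ as if they were derivable. They are not, so we list them with the axioms. The Appendix shows that every completeness proof needs them.

Section \ref{secLogic} recalls the logic. Section \ref{secAx} gives the axiomatisation and proves it sound, and Section \ref{secComp} proves it complete. Section \ref{secOne} shows that soundness fails for one agent, and Section \ref{secWorks} relates our argument to earlier ones.

\section{The logic of asynchronous announcements}\label{secLogic}

The language and its semantics are those of \cite{BDL}, which builds on \cite{AA}.

\subsection{Syntax}

Fix a countable set $P$ of atoms and a finite set $\A$ of agents. Except in Section \ref{secOne}, we assume $|\A| \geq 2$.

\begin{definition}[Language]
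The formulas of $\lang$ are given, for $p \in P$ and $a \in \A$, by
\[
\phi ::= p \mid \top \mid \lnot\phi \mid (\phi \lor \phi) \mid \Ka\phi \mid \dia{\phi}\phi \mid \dia{a}\phi .
\]
The modalities $\dia{\phi}$ (sending $\phi$) and $\dia{a}$ (reception by $a$ of her next message) are \emph{dynamic}. The formulas without them form the language $\lang_{ml}$.
\end{definition}

We put $\bot := \lnot\top$ and $K_a\phi := \lnot\Ka\lnot\phi$, and use $\land$, $\imp$, $\eq$ as the usual abbreviations.

A \emph{word} is a finite sequence of formulas (\emph{announcements}) and agents (\emph{receptions}), sometimes written with dots between the letters. The empty word is $\epsilon$. For $\alpha = \mu_1 \cdots \mu_n$ with $n \geq 0$, we put $\dia{\alpha}\phi := \dia{\mu_1}\cdots\dia{\mu_n}\phi$ and $[\alpha]\phi := \lnot\dia{\alpha}\lnot\phi$. Thus $\dia{\alpha}\dia{\beta}\phi$ and $\dia{\alpha\beta}\phi$ are the same formula. We write $|\alpha|_!$ for the number of announcements in $\alpha$ and $|\alpha|_a$ for the number of occurrences of the letter $a$.

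\begin{definition}[History]
A \emph{history} is a word all of whose prefixes $\gamma$ satisfy $|\gamma|_a \leq |\gamma|_!$ for every $a \in \A$.
\end{definition}

Let $\alpha\proj_!$ be the sequence of announcements in $\alpha$. At each occurrence of the letter $a$, agent $a$ reads the oldest earlier announcement that she has not yet read, if there is one. Let $\alpha\proj_{!a}$ be the prefix of $\alpha\proj_!$ that she reads in this way. If $\alpha$ is a history, this prefix has length $|\alpha|_a$.

\begin{definition}[View relation]
We write $\alpha \view_a \beta$ when $\beta$ is a history and $\beta\proj_! = \beta\proj_{!a} = \alpha\proj_{!a}$. The set of these $\beta$ is the \emph{$a$-view} of the word $\alpha$.
\end{definition}

Each view is finite, since its members all have the same sequence of announcements and at most $|\A|\cdot|\alpha|_!$ receptions. The $a$-view of $\epsilon$ is $\{\epsilon\}$. If $\alpha \view_a \beta$, then $\alpha$ and $\beta$ have the same $a$-view.

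\begin{definition}[Weight]
The \emph{weight} of a formula is the positive integer given by
\begin{align*}
w(p) = w(\top) &:= 1, & w(\phi \lor \psi) = w(\dia{\phi}\psi) &:= w(\phi) + w(\psi),\\
w(\lnot\phi) = w(\Ka\phi) &:= w(\phi) + 1, & w(\dia{a}\phi) &:= w(\phi).
\end{align*}
The weight $w(\alpha)$ of a word is the sum of the weights of the terms of $\alpha\proj_!$.
\end{definition}

A history in the view of $\alpha$ may be longer than $\alpha$, but its announcements form a prefix of $\alpha\proj_!$. This is why we give receptions no weight. We have
\begin{equation}\tag{W}\label{eqW}
w(\dia{\alpha}\phi) = w(\alpha) + w(\phi), \qquad\text{and}\qquad w(\beta) \leq w(\alpha) \ \text{ whenever } \alpha \view_a \beta .
\end{equation}

\subsection{Semantics}

An \emph{epistemic model} $(W,\sim,V)$ consists of a non-empty set $W$ of states, an equivalence relation $\sim_a$ on $W$ for each agent $a$, and a set $V(p) \subseteq W$ for each atom $p$.

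\begin{definition}[Semantics]
In such a model, \emph{executability} $\bowtie$ and \emph{satisfaction} $\vDash$ are defined together, for states $s$ and words $\alpha$:
\[
\begin{array}{lcl}
s \bowtie \epsilon & & \text{always}\\
s \bowtie \alpha a & \text{iff} & s \bowtie \alpha \text{ and } |\alpha|_a < |\alpha|_!\\
s \bowtie \alpha\phi & \text{iff} & s \bowtie \alpha \text{ and } s,\alpha \vDash \phi\\[1ex]
s,\alpha \vDash p & \text{iff} & s \bowtie \alpha \text{ and } s \in V(p)\\
s,\alpha \vDash \top & \text{iff} & s \bowtie \alpha\\
s,\alpha \vDash \lnot\phi & \text{iff} & s \bowtie \alpha \text{ and } s,\alpha \nvDash \phi\\
s,\alpha \vDash \phi \lor \psi & \text{iff} & s,\alpha \vDash \phi \text{ or } s,\alpha \vDash \psi\\
s,\alpha \vDash \Ka\phi & \text{iff} & s \bowtie \alpha \text{ and } t,\beta \vDash \phi \text{ for some } t,\beta \text{ with } s \sim_a t,\ \alpha \view_a \beta,\ t \bowtie \beta\\
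s,\alpha \vDash \dia{a}\phi & \text{iff} & |\alpha|_a < |\alpha|_! \text{ and } s,\alpha a \vDash \phi\\
s,\alpha \vDash \dia{\phi}\psi & \text{iff} & s,\alpha \vDash \phi \text{ and } s,\alpha\phi \vDash \psi
\end{array}
\]
\end{definition}

The first three clauses say that $s \bowtie \alpha$ iff $\alpha$ is a history and $s,\gamma \vDash \psi$ for every prefix $\gamma\psi$ of $\alpha$ that ends with an announcement. Read in this way, each clause for $\vDash$ refers only to pairs of a word and a formula with smaller total weight, or with the same total weight and a shorter formula. So the recursion is well-founded.

\begin{definition}[Validity]
A formula $\phi$ is \emph{valid} if $s,\epsilon \vDash \phi$ for every state $s$ of every model. It is \emph{$\ast$-valid}, or \emph{always valid}, written $\vDash^\ast \phi$, if $[\alpha]\phi$ is valid for every word $\alpha$.
\end{definition}

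Since every view of $\epsilon$ is $\{\epsilon\}$, a formula of $\lang_{ml}$ holds at $(s,\epsilon)$ iff it holds at $s$ in ordinary Kripke semantics.

\subsection{Some properties of the semantics}\label{secProps}

\begin{lemma}\label{lemSem}
If $s,\alpha \vDash \phi$, then $s \bowtie \alpha$. Moreover, $s,\alpha \vDash \dia{\beta}\phi$ iff $s,\alpha\beta \vDash \phi$.
\end{lemma}

\begin{proof}
The first claim is written into the clauses for $p$, $\top$, $\lnot$ and $\Ka$. The other cases follow by induction on $\phi$, because $s \bowtie \alpha\mu$ implies $s \bowtie \alpha$ for any letter $\mu$. For the second claim it suffices to treat one letter $\mu$ and iterate. If $s,\alpha\mu \vDash \phi$, then $s \bowtie \alpha\mu$ by the first claim, so the first conjunct of the clause for $\dia{\mu}\phi$ is redundant.
\end{proof}

Call $(s,\alpha)$ an \emph{asynchronous state} if $s \bowtie \alpha$. By Lemma \ref{lemSem}, $s,\epsilon \nvDash [\alpha]\phi$ iff $s \bowtie \alpha$ and $s,\alpha \nvDash \phi$. Hence $\ast$-validity is truth at all asynchronous states of all models. On asynchronous states the semantics is an ordinary Kripke semantics:
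\begin{itemize}
\item the Boolean connectives are classical;
\item $\Ka$ is the diamond of the relation $R_a$, where $(s,\alpha)\,R_a\,(t,\beta)$ iff $s \sim_a t$ and $\alpha \view_a \beta$;
\item $\dia{\beta}$ is the diamond of the partial function $(s,\alpha) \mapsto (s,\alpha\beta)$, defined when $s \bowtie \alpha\beta$.
\end{itemize}
Two asynchronous states related by $R_a$ have the same $R_a$-successors, so $R_a$ is transitive and Euclidean.

\section{Axiomatisation $\AAstar$}\label{secAx}

The system is built around the formula
\[
\emp := \bigwedge_{a \in \A} [a]\bot \ \land \bigwedge_{a,b \in \A} K_a[b]\bot .
\]
The next lemma and its argument are due to \cite{BDL}. It is the only place where we need two agents.

\begin{lemma}\label{lemEmpty}
An asynchronous state $(s,\alpha)$ satisfies $\emp$ iff $\alpha = \epsilon$.
\end{lemma}

\begin{proof}
No reception is possible at $\epsilon$, and every view of $\epsilon$ is $\{\epsilon\}$. So $s,\epsilon \vDash \emp$.

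Suppose $s,\alpha \vDash \emp$ and $\alpha \neq \epsilon$. The first conjunct gives $|\alpha|_c = |\alpha|_!$ for every agent $c$. A history with this property cannot end with an announcement, so $\alpha = \gamma a$ for some agent $a$. Choose $b \neq a$. Then $|\gamma|_b = |\alpha|_b = |\alpha|_! = |\gamma|_!$, whence $(s,\alpha)\,R_b\,(s,\gamma)$. As $s,\alpha \vDash K_b[a]\bot$, we get $s,\gamma \vDash [a]\bot$. This contradicts $s \bowtie \gamma a$.
\end{proof}

\begin{definition}[Axiomatisation]
We write $\vdash \phi$ if $\phi$ belongs to the least set of formulas that contains the axioms of Table \ref{tab} and is closed under its rules.
\end{definition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|ll|}
\hline
 & instances of propositional tautologies\\
(DualK) & $\Ka\phi \eq \lnot K_a \lnot\phi$\\
(Dual!) & $\dia{\alpha}\phi \eq \lnot[\alpha]\lnot\phi$\\
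(Dist) & $K_a(\phi \imp \psi) \imp (K_a\phi \imp K_a\psi)$\\
(Dist!) & $[\alpha](\phi \imp \psi) \imp ([\alpha]\phi \imp [\alpha]\psi)$\\
($\emp$K) & $\emp \imp K_a\emp$\\
($\emp$T) & $\emp \imp (K_a\phi \imp \phi)$\\
(4) & $K_a\phi \imp K_aK_a\phi$\\
(5) & $\Ka\phi \imp K_a\Ka\phi$\\
(Exec!$_1$) & $\dia{\phi}\top \eq \phi$\\
(Exec!$_2$) & $[\alpha]\dia{a}\top$ \quad if $|\alpha|_a < |\alpha|_!$\\
(Exec!$_3$) & $\emp \imp [\alpha][a]\bot$ \quad if $|\alpha|_a \geq |\alpha|_!$\\
(Func!) & $\dia{\alpha}\phi \imp [\alpha]\phi$\\
(Perm!) & $(p \imp [\alpha]p) \land (\lnot p \imp [\alpha]\lnot p)$\\
($\emp$!) & $\emp \imp \bigl([\alpha]K_a\phi \eq \bigl([\alpha]\bot \lor \bigwedge_{\alpha \view_a \beta} K_a[\beta]\phi\bigr)\bigr)$\\
(MP) & from $\phi$ and $\phi \imp \psi$, infer $\psi$\\
(NecK) & from $\phi$, infer $K_a\phi$\\
(Nec!) & from $\phi$, infer $[\alpha]\phi$\\
(R$^\ast$) & from $\emp \imp [\alpha]\phi$ for all words $\alpha$, infer $\phi$\\
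\hline
\end{tabular}
\caption{The system $\AAstar$ of \cite{BDL}, with the duality laws displayed}\label{tab}
\end{table}

In \cite{BDL}, (Dual!) is asserted just after the table of axioms, and (DualK) is used in the Existence Lemma. Duality, distribution and necessitation make each $K_a$ and each $[\alpha]$ a normal modality. By \emph{normality} we mean the resulting principles of the basic modal logic $\mathbf{K}$, including replacement of $\vdash$-equivalent formulas in the scope of these modalities and their diamonds.

\begin{theorem}[Soundness]\label{thmSound}
Let $|\A| \geq 2$. If $\vdash \phi$, then $\vDash^\ast \phi$.
\end{theorem}

\begin{proof}
We use the Kripke semantics on asynchronous states from Section \ref{secProps}. Tautologies, duality, distribution, (MP) and necessitation are sound in any Kripke semantics. Axioms (4) and (5) hold because $R_a$ is transitive and Euclidean. (Func!) and (Perm!) hold because a word acts as a partial function that leaves the state $s$ unchanged. (Exec!$_1$) restates the clause for $s \bowtie \alpha\phi$. For (Exec!$_2$) at $(s,\gamma)$, note that $\gamma$ is a history, so $|\alpha|_a < |\alpha|_!$ implies $|\gamma\alpha|_a < |\gamma\alpha|_!$.

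By Lemma \ref{lemEmpty}, the four axioms with antecedent $\emp$ need only be checked at $(s,\epsilon)$. Its $R_a$-successors are the pairs $(t,\epsilon)$ with $s \sim_a t$, which gives ($\emp$K) and ($\emp$T). (Exec!$_3$) holds since $\alpha a$ is not executable when $|\alpha|_a \geq |\alpha|_!$. In ($\emp$!), both sides of the equivalence are true if $\alpha$ is not executable in $s$. Otherwise both say that $t,\beta \vDash \phi$ whenever $s \sim_a t$, $\alpha \view_a \beta$ and $t \bowtie \beta$.

Finally, suppose that the premises of (R$^\ast$) are $\ast$-valid. Evaluating them at the pairs $(s,\epsilon)$ shows that every $[\alpha]\phi$ is valid, that is, $\vDash^\ast \phi$.
\end{proof}

\begin{theorem}[Completeness]\label{thmComp}
Let $|\A| \geq 2$. If $\vDash^\ast \phi$, then $\vdash \phi$.
\end{theorem}

\section{Completeness of $\AAstar$}\label{secComp}

We use the following classical theorem; see \cite[Theorem 3.1.5]{FHMV}, or \cite[Chapter 4]{BRV} for the presentation with primitive diamonds.

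\begin{quote}
Let $\mathbf{S5}$ be the system over $\lang_{ml}$ whose axioms are the tautologies, (DualK), (Dist), (4), (5) and (T) $K_a\phi \imp \phi$, and whose rules are (MP) and (NecK). Every formula of $\lang_{ml}$ that is true at all states of all epistemic models is a theorem of $\mathbf{S5}$.
\end{quote}

Write $\vde \phi$ for $\vdash \emp \imp \phi$, and $\phi \equiv \psi$ for $\vde \phi \eq \psi$.

\begin{lemma}\label{lemS5}
Every theorem $\phi$ of $\mathbf{S5}$ satisfies $\vde \phi$. Moreover, $\equiv$ is an equivalence relation on $\lang$ that is preserved by $\lnot$, $\lor$ and $\Ka$.
\end{lemma}

\begin{proof}
By propositional reasoning, the set $\{\phi \in \lang \mid {\vde \phi}\}$ contains all theorems of $\AAstar$ and is closed under (MP). It contains (T) by ($\emp$T). It is closed under (NecK): from $\vdash \emp \imp \phi$ normality gives $\vdash K_a\emp \imp K_a\phi$, and then ($\emp$K) gives $\vdash \emp \imp K_a\phi$. This proves the first claim. Preservation of $\equiv$ by $\Ka$ follows from closure under (NecK), with (Dist) and (DualK). The rest is propositional.
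\end{proof}

Dynamic modalities need not preserve $\equiv$. For instance $\dia{a}\top \equiv \bot$, although $\dia{\top}\dia{a}\top$ is valid and $\dia{\top}\bot$ is not. So we rewrite from the outside, treating a whole block $\dia{\alpha}$ at once.

\begin{lemma}[Reduction laws]\label{lemLaws}
For all words $\alpha$, agents $a$, atoms $p$ and formulas $\psi,\psi'$:
\[
\begin{array}{rrcl}
(i) & \dia{\alpha\psi}\top & \equiv & \dia{\alpha}\psi\\[.4ex]
(ii) & \dia{\alpha a}\top & \equiv & \dia{\alpha}\top \text{ if } |\alpha|_a < |\alpha|_!, \text{ and } \bot \text{ otherwise}\\[.4ex]
(iii) & \dia{\alpha}p & \equiv & \dia{\alpha}\top \land p\\[.4ex]
(iv) & \dia{\alpha}\lnot\psi & \equiv & \dia{\alpha}\top \land \lnot\dia{\alpha}\psi\\[.4ex]
(v) & \dia{\alpha}(\psi \lor \psi') & \equiv & \dia{\alpha}\psi \lor \dia{\alpha}\psi'\\[.4ex]
(vi) & \dia{\alpha}\Ka\psi & \equiv & \dia{\alpha}\top \land \bigvee_{\alpha \view_a \beta} \Ka\dia{\beta}\psi
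\end{array}
\]
\end{lemma}

\begin{proof}
For any $\chi$, normality gives $\vdash \dia{\alpha}\chi \imp \dia{\alpha}\top$ and $\vdash (\dia{\alpha}\top \land [\alpha]\chi) \imp \dia{\alpha}\chi$. With (Func!) we obtain
\begin{equation}\tag{$\dagger$}\label{eqF}
\vdash \dia{\alpha}\chi \eq (\dia{\alpha}\top \land [\alpha]\chi).
\end{equation}
\begin{itemize}
\item[$(i)$] Axiom (Exec!$_1$) has no hypothesis $\emp$, so by normality it can be applied under $\dia{\alpha}$.
\item[$(ii)$] If $|\alpha|_a < |\alpha|_!$, use (Exec!$_2$) and \eqref{eqF} with $\chi = \dia{a}\top$. Otherwise use (Exec!$_3$), since $\vdash [\alpha][a]\bot \eq \lnot\dia{\alpha a}\top$ by normality.
\item[$(iii)$] The first half of (Perm!) and \eqref{eqF} give the direction from right to left. The second half gives $\vdash \dia{\alpha}p \imp p$ by contraposition, and hence the converse.
\item[$(iv)$] Use \eqref{eqF} with $\chi = \lnot\psi$, and (Dual!).
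\item[$(v)$] This holds by normality.
\item[$(vi)$] Take $\phi = \lnot\psi$ in ($\emp$!) and negate both sides of the equivalence:
\[
\lnot[\alpha]K_a\lnot\psi \ \equiv\ \lnot[\alpha]\bot \land \textstyle\bigvee_{\alpha \view_a \beta} \lnot K_a[\beta]\lnot\psi .
\]
By normality, the two sides are $\vdash$-equivalent to those of $(vi)$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Elimination]\label{lemElim}
For every $\chi \in \lang$ there is $\theta \in \lang_{ml}$ with $\chi \equiv \theta$.
\end{lemma}

\begin{proof}
Call $\chi$ \emph{reducible} if there is such a $\theta$. By Lemma \ref{lemS5}, the reducible formulas are closed under $\equiv$, the Boolean connectives and $\Ka$. We argue by induction on $w(\chi)$. Write $\chi = \dia{\alpha}\phi$, where $\alpha$ may be empty and $\phi$ does not begin with a dynamic modality.

First, $\dia{\alpha}\top$ is reducible. Indeed, remove the final receptions of $\alpha$ one by one with $(ii)$. We arrive at $\bot$, at $\top$, or at $\dia{\gamma\psi}\top$ for a prefix $\gamma\psi$ of $\alpha$. In the last case $(i)$ gives $\dia{\gamma}\psi$, which is reducible because its weight is $w(\alpha) < w(\chi)$.

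This settles the case $\phi = \top$. Otherwise $\chi$ is the left side of one of $(iii)$--$(vi)$. The right side is built with Boolean connectives and $\Ka$ from atoms, $\dia{\alpha}\top$, and formulas $\dia{\beta}\psi$ in which $w(\psi) < w(\phi)$ and either $\beta = \alpha$ or $\alpha \view_a \beta$. By \eqref{eqW}, these last formulas weigh less than $\chi$, so they are reducible. Hence so is $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmComp}]
Suppose $\vDash^\ast \phi$ and let $\alpha$ be a word, so that $[\alpha]\phi$ is valid. By Lemma \ref{lemElim}, $[\alpha]\phi \equiv \theta$ for some $\theta \in \lang_{ml}$. By Theorem \ref{thmSound} and Lemma \ref{lemEmpty}, these two formulas agree at every pair $(s,\epsilon)$. So $\theta$ is valid, and is therefore a theorem of $\mathbf{S5}$. Lemma \ref{lemS5} gives $\vde \theta$, and hence $\vdash \emp \imp [\alpha]\phi$. As $\alpha$ was arbitrary, (R$^\ast$) yields $\vdash \phi$.
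\end{proof}

The derivations built in Lemmas \ref{lemS5}--\ref{lemElim} do not use (R$^\ast$). So every always-validity has a derivation in which this rule occurs only once, as the last step.

\section{Single-agent case}\label{secOne}

The assumption $|\A| \geq 2$ cannot be dropped from Theorem \ref{thmSound}. Let $\A = \{a\}$, take two states $s \sim_a t$ with an atom $p$ true at $s$ only, and put $\psi := p \lor \dia{a}\top$. The views of $\top.a$ and $\psi.a$ are $\{\top.a\}$ and $\{\psi.a\}$. So $(s,\top.a)$ satisfies $\emp$. It also satisfies $K_a[\psi.a]p$, because $\psi$ is false at $(t,\top.a)$. It does not satisfy $[\psi.a]K_ap$, because
\[
s \bowtie \top.a.\psi.a, \qquad \top.a.\psi.a \view_a \top.\psi.a.a, \qquad t \bowtie \top.\psi.a.a .
\]
Thus ($\emp$!) is not $\ast$-valid. The example applies equally when $\emp$ is replaced by $[a]\bot$, as suggested in \cite[Section 5]{BDL}. Since $[\psi.a]K_ap$ holds at $(s,\epsilon)$, it also refutes the equivalence $\phi \eq \dia{\top.a}\phi$ stated there for one agent. The multi-agent theorem does not depend on that equivalence.

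\section{Comparison to other works}\label{secWorks}

\paragraph*{The canonical model proof.}
The only earlier proof of Theorem \ref{thmComp} that we know is in \cite[Section 4]{BDL}. It defines a relation between maximal consistent theories for each word, shows by Zorn's Lemma that these relations compose as required, and proves existence lemmas for them. Its Truth Lemma establishes two statements simultaneously, one on executability and one relating three conditions on truth, by induction on a lexicographic order of modal depth and size. Lemmas \ref{lemS5}--\ref{lemElim} replace this development. The textbook proof for $\mathbf{S5}$ does use a canonical model, but only for the epistemic language, so writing it out would bring back none of the steps about words. The formula $\emp$ and the use of (R$^\ast$) to return to the empty history are the ideas of \cite{BDL}.

\paragraph*{Reduction systems.}
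Completeness by reduction goes back to \cite{Plaza}. Reduction axioms indexed by words are due to \cite{AA}, from which ($\emp$!) originates, and Lemmas \ref{lemLaws} and \ref{lemElim} are a version of that reduction. What we add is that it can be run inside $\AAstar$ under the hypothesis $\emp$, and that this suffices for the always-validities. We prove it directly, without using the completeness of $\mathbf{AA}$. One integer weight replaces the lexicographic order, because receptions are weightless and $\dia{\alpha}\top$ is dealt with first. Simplifying a completeness proof by a well-chosen measure has a precedent in \cite{APAL}.

\paragraph*{Functionality and permanence.}
Wang and Cao \cite{WC} axiomatise public announcement logic without reduction axioms, using principles of the same kind as (Func!), (Perm!) and (Exec!$_1$). The passage from such principles to reduction laws, which we make in Lemma \ref{lemLaws}, is familiar from that setting. So is the need to check where equivalents may be replaced.

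\section{Conclusion and future research}

For at least two agents, the completeness of $\AAstar$ with its duality laws follows from that of $\mathbf{S5}$ by a reduction under the hypothesis $\emp$. Our argument does not settle whether the final application of (R$^\ast$) can be replaced by finitary principles, nor how to axiomatise the always-validities for one agent.

\section*{Appendix: the duality laws cannot be omitted}

When $\Diamond$ is primitive and $\Box$ abbreviates $\lnot\Diamond\lnot$, distribution and necessitation speak only of diamonds followed by a negation. This is why a duality axiom is standard in that presentation of modal logic \cite[Section 1.6]{BRV}. We check that the other axioms of $\AAstar$ do not make it redundant. Nothing above depends on this appendix.

\begin{proposition}
Let $|\A| \geq 2$. If either (DualK) or (Dual!) is deleted from Table \ref{tab}, then one of its instances becomes underivable, so the resulting system is incomplete.
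\end{proposition}

\begin{proof}
Fix an agent $a$. Let $\Diamond$ be $\Ka$ if (DualK) is deleted and $\dia{a}$ if (Dual!) is deleted, and let $\Box$ be its box. Put $\pi_0 := \top \lor \top$ and $\pi_{n+1} := \pi_n \lor \top$. Let $\tau : \lang \to \lang$ fix the atoms and $\top$ and commute with all constructors, also inside announcements, except that
\[
\tau(\Diamond\pi_0) := \Diamond\bot \qquad\text{and}\qquad \tau(\Diamond\pi_{n+1}) := \Diamond\pi_n .
\]
By induction on formulas $\tau$ is surjective, the second equation supplying a preimage for each $\Diamond\pi_n$. Extend $\tau$ to words letter by letter, fixing agents. It commutes with every box, fixes $\emp$, and maps each view of $\alpha$ onto the corresponding view of $\tau(\alpha)$.

We claim that $\tau(\phi)$ is $\ast$-valid for every theorem $\phi$ of the smaller system. Each remaining axiom is sent to an instance of the same axiom, up to the order of conjuncts, so Theorem \ref{thmSound} applies. The only possible exception is (Func!) with $\phi = \pi_n$, whose image has the $\ast$-valid consequent $[\tau(\alpha)]\pi_n$. Each application of a rule is sent to an application of the same rule; for (R$^\ast$) this uses surjectivity. The claim follows.

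Now $\tau$ sends $\Diamond\pi_0 \eq \lnot\Box\lnot\pi_0$ to $\Diamond\bot \eq \lnot\Box\lnot\pi_0$. The latter is false at $(s,\top)$, for any state $s$, because $(s,\top)\,R_a\,(s,\epsilon)$ and $s \bowtie \top.a$. So the former is not derivable in the smaller system, although it is $\ast$-valid.
\end{proof}

\end{document}
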